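# POWER ENVELOPES FOR TESTING CONDITIONAL INDEPENDENCE GIVEN AN INEXACT SINGLE INDEX

Claude

*Autonomous unpublished manuscript*

We test whether two variables are independent given some linear index within distance $\delta$ of a given direction. The index is not assumed to carry all the information in the covariates. For standard Gaussian covariates of dimension $d=O(\sqrt n/\log n)$, and Pitman alternatives to a class of smooth single-index laws, we compute the limiting maximal power of valid tests. If both variables vary with the index on a common interval and $\delta\to0$, the undetectable alternatives lie on one ray, which appears at $\delta\asymp n^{-1/4}$. If one variable is independent of the covariates, the critical accuracy is $d^{-1/4}$. Well below it, nothing is lost when the conditional distributions have two bounded derivatives. Well above it, all local power is lost under a completeness condition. If both variables are independent of the covariates, what survives above it is the partial copula, outside a trace-norm ball of explicit radius.

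**1. Introduction.** Let $Y$ and $Z$ be real random variables, and let $\lambda(X)$ be a linear index of a covariate vector $X\in\mathbf R^d$. Song (2009) uses the transform of Rosenblatt (1952) to test

$$(1)\qquad Y\perp\!\!\!\perp Z\mid\lambda(X),$$

and finds that a root-$n$ error in the index leaves no trace in the limit. We ask how large the error can be before it must cost power, and which alternatives are then lost.

Song's finding rests on Assumption 1(iii) of that paper. It bounds the derivative, with respect to a perturbed index, of conditional densities given both the perturbed and the true index. Perturb the coefficients by $\varepsilon v$. Conditioning on both indices is then the same as conditioning on $\lambda(X)$ and $v^\top X$, so the derivative with respect to $v^\top X$ is $O(\varepsilon)$ for every small $\varepsilon$, and hence zero. By the Cramér–Wold device, under (1) the pair $(Y,Z)$ then depends on $X$ only through $\lambda(X)$. This sufficiency is not part of (1), and it is unnatural when the index is a propensity score. Without it, an error in the index biases the test statistic at first order.

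We therefore drop sufficiency from the null hypothesis. We suppose that a pilot direction is given with an error bound $\delta$, and we require a test to be valid whenever (1) holds for some index within that bound. In each case that we solve, the best power against a local alternative $a$ tends to

$$\Phi\big(\operatorname{dist}(a,\mathcal K)-z_\alpha\big)$$

for an explicit closed convex set $\mathcal K$, which we call the blind set. The worst case turns out to be one without confounding. Suppose that the alternatives approach a law under which $Z$ is independent of everything else. Then the power can fall from its oracle value to the nominal level as $\delta$ crosses $d^{-1/4}$, a scale that does not involve the sample size.

Several tests have since been built on conditional ranks [e.g., Bergsma (2011), Petersen and Hansen (2021)]. Shah and Peters (2020) show that valid tests have no power without regularity conditions, and Neykov, Balakrishnan and Wasserman (2021) find minimax rates under smoothness. In these papers the conditioning variable is known. Einmahl, Kojevnikov and Werker (2025) allow an estimated index, under sufficiency, fixed dimension and root-$n$ consistency. Closest to our question, Thams and Lundborg (2026) bound the bias caused by an insufficient embedding through a product of two omitted regression components, and construct a test that is valid under a declared tolerance. Our tolerance concerns the index alone. The size of the bias has to be learned from the data, and we determine how well any test can do this.

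We borrow several ideas. Describing a pilot by an error bound is as in Balakrishnan, Kennedy and Wasserman (2023). The fourth root comes from the rate $d^{1/4}n^{-1/2}$ for detecting a dense regression [Ingster, Tsybakov and Verzelen (2010)]. The ray reflects second-order identification, as in Dovonon and Renault (2013). Our mixture lemma combines the soft covering idea of Wyner (1975) with Hermite calculations for a hidden Gaussian direction [Diakonikolas, Kane and Stewart (2017), Montanari and Zhou (2022)]. Huang, Xu, Zheng and Wornell (2020) identify the trace norm as the local information cost of making two variables conditionally independent.

Section 2 states the assumptions and the envelopes. Section 3 constructs tests that attain them, and Section 4 gives examples. The proofs are in the Appendix.

**2. Main results.** We observe $n$ i.i.d. copies of $(X,Y,Z)$, with $Y,Z\in[0,1]$. Under every law considered, $X\sim N(0,I_d)$ and $d\ge2$. Rotate so that the pilot index is the first coordinate, and write $X=(S,N)$ with $N\in\mathbf R^p$, $p=d-1$. The candidate indices and their probability integral transforms are

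$$S_\theta\equiv\sqrt{1-|\theta|^2}\,S+\theta^\top N,\qquad U_\theta\equiv\Phi(S_\theta),\qquad|\theta|\le\delta .$$

Here $\Phi$ is the standard normal c.d.f., with density $\varphi$. The number $|\theta|$ is the sine of the angle to the pilot, so $\delta=1$ leaves the index unrestricted. Both $d$ and $\delta\in[0,1]$ may depend on $n$.

Fix an integer $s\ge1$ and $L>0$. The null hypothesis $\mathcal N_n$ consists of the laws for which some $|\theta|\le\delta$ satisfies $Y\perp\!\!\!\perp Z\mid U_\theta$ and

$$(2)\qquad|\partial_u^jP\{Y\le y\mid U_\theta=u\}|\le L,\qquad|\partial_u^jP\{Z\le z\mid U_\theta=u\}|\le L$$

for all $y,z$, all $u\in(0,1)$ and $1\le j\le s$, with continuous derivatives. The case $s=2$ corresponds to Assumption 2(ii) of Song (2009). The alternatives will approach a null law $P_0$.

ASSUMPTION 1. (i) $d\log n=O(\sqrt n)$.

(ii) Under $P_0$, $Y$ and $Z$ are independent given $X$, with densities $f(y|S)$ and $g(z|S)$. The functions $f(y|t)$ and $g(z|t)$ do not depend on $n$. They are positive and infinitely differentiable on $[0,1]\times\mathbf R$, and their derivatives in $t$ vanish outside a bounded interval.

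(iii) $P_0$ satisfies (2) at $\theta=0$ with a constant smaller than $L$.

Let $F$ and $G$ be the c.d.f.'s of $f$ and $g$, and put $U=\Phi(S)$, $\tilde Y=F(Y|S)$ and $\tilde Z=G(Z|S)$. Under $P_0$, the Rosenblatt transform $(U,\tilde Y,\tilde Z)$ is uniform on $[0,1]^3$. It determines $(S,Y,Z)$, so we identify functions of the two triples. Let $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and dist refer to $L_2(P_0)$, and define

$$\mathcal H\equiv\Big\{a\in L_2([0,1]^3):\int a(u,y,z)\,dy=0,\ \int a(u,y,z)\,dz=0\Big\}.$$

For bounded $a\in\mathcal H$, the Pitman alternative $P_{n,a}$ has density $1+n^{-1/2}a(U,\tilde Y,\tilde Z)$ with respect to $P_0$. This density is also the conditional copula density of $(Y,Z)$ given $U$.

Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The *power envelope* $\pi_n(a)$ is the supremum of the power at $P_{n,a}$ over all tests of level $\alpha$ on $\mathcal N_n$. We say that $\mathcal K\subset\mathcal H$ is the *blind set* if, for every bounded $a\in\mathcal H$,

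$$(3)\qquad\pi_n(a)\to\Phi\big(\operatorname{dist}(a,\mathcal K)-z_\alpha\big).$$

The oracle power corresponds to $\mathcal K=\{0\}$.

First suppose that both variables respond to the index. The product of their index scores is

$$b\equiv\partial_t\log f(Y|t)\,\partial_t\log g(Z|t)\big|_{t=S}\in\mathcal H.$$

THEOREM 1. *Suppose that Assumption 1 holds, $b\ne0$, $\delta\to0$ and $\sqrt n\,\delta^2\to\kappa\in[0,\infty]$. Then the blind set is $\{-cb:c\in\mathbf R,\ 0\le c\le\kappa\}$.*

Thus the first-order bias costs nothing here. An alternative with $\langle a,b\rangle\ge0$ keeps its oracle power however slowly $\delta$ tends to zero.

Next suppose that $Z$ does not respond to the index. Regard $k_u=k(u,\cdot,\cdot)$ as an integral operator on $L_2[0,1]$. Let $\|\cdot\|_*$ be the trace norm, the sum of the singular values, and put

$$\mathcal B_\tau\equiv\Big\{k\in\mathcal H:\int_0^1\|k_u\|_*\,du\le\tau\Big\},\qquad\tau_n\equiv\frac{d\,\log_+(\delta n^{1/(4s)})}{\sqrt n},$$

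where $\log_+x=\log\max(x,1)$. The sequence $\tau_n$ is bounded by Assumption 1(i). Call $f$ *complete* if $\psi=0$ is the only square integrable solution of $\mathbf E_{P_0}[\psi(Y)|S]=0$.

THEOREM 2. *Suppose that Assumption 1 holds, $g(z|t)$ does not depend on $t$, and $\tau_n\to\tau$.*

(i) *If $\delta d^{1/4}\to0$, the blind set is $\mathcal B_\tau$.*

(ii) *If $\delta d^{1/4}\to\infty$ and $f$ is complete, the blind set is $\mathcal H$. That is, $\pi_n(a)\to\alpha$ for every bounded $a\in\mathcal H$.*

(iii) *If $\delta d^{1/4}\to\infty$ and $f(y|t)$ does not depend on $t$, the blind set is*

$$\Big\{k\in\mathcal H:\Big\|\int_0^1k_u\,du\Big\|_*\le\tau\Big\}.$$

In (i) with $s\ge2$, eventually $\tau_n\le(d/\sqrt n)\log_+(\sqrt n/d)$, so $\tau=0$. For complete $f$, parts (i) and (ii) then give a transition from oracle power to none. In (iii), only the average of the conditional copula over $u$, which is the partial copula, remains testable.

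COROLLARY 1. *Suppose that Assumption 1 holds and $\delta\to0$. When $b\ne0$, (3) holds with $\mathcal K=\{0\}$ if and only if $\delta=o(n^{-1/4})$. When $g$ does not depend on $t$, it holds with $\mathcal K=\{0\}$ if and only if $\delta=o(d^{-1/4})$ and $\tau_n\to0$.*

In the second case, the corollary shows that some power is lost in the window $\delta\asymp d^{-1/4}$. We do not compute the envelope inside that window.

**3. Tests that attain the envelope.** The tests below are point-optimal. Their construction uses $P_0$ and $a$, and involves a search over $\theta$. Their validity holds on all of $\mathcal N_n$.

Let $f_\theta$ and $g_\theta$ be the conditional densities of $Y$ and $Z$ given $S_\theta$ under $P_0$, with c.d.f.'s $F_\theta$ and $G_\theta$. Put $\tilde Y_\theta=F_\theta(Y|S_\theta)$ and $\tilde Z_\theta=G_\theta(Z|S_\theta)$. Fix $m$, let $\gamma(y)=(\sqrt2\cos\pi jy)_{j=1}^m$, and let $B\not\equiv0$ be a smooth $m\times m$ matrix function on $[0,1]$. Define

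$$h(u,y,z)\equiv\gamma(y)^\top B(u)\gamma(z),\qquad h_\theta\equiv h(U_\theta,\tilde Y_\theta,\tilde Z_\theta),\qquad\bar B\equiv\max_u\|B(u)\|_{\rm op}.$$

We can write $h_\theta=H(S_\theta,|\theta|^2,Y,Z)$. Let $\dot h=\partial_1H(S,0,Y,Z)$, and let $\mathbf P_n$ be the empirical measure.

Two quantities bound the possible bias. The first concerns the first-order effect of the index error. Let $\hat\zeta_1$ and $\hat\zeta_2$ be the averages of $\dot hN$ over the two halves of the sample, and put

$$\hat w\equiv\big(2|\hat\zeta_1^\top\hat\zeta_2|+l_n^2\sqrt d/n\big)^{1/2}.$$

Here $l_n\to\infty$ and $l_n\le\log n$. If $\delta d^{1/4}\to0$, we also require $l_n\delta d^{1/4}\to0$.

The second measures how much of the two margins an index can explain. Let $K=\lceil n^{1/(4s)}\log n\rceil$. Let $\mathcal V$ be the space of continuous maps $[0,1]\to\mathbf R^{2m}$ that are polynomials of degree at most $s$ on each of $K$ equal subintervals. With $\xi_\theta=(\gamma(\tilde Y_\theta),\gamma(\tilde Z_\theta))$, put

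$$\hat\rho(\theta)\equiv\sup\{\mathbf P_n[v(U_\theta)^\top\xi_\theta]:v\in\mathcal V,\ \|v\|_2\le1\}.$$

For a fixed $\eta>0$, the statistic is

$$(4)\qquad\Gamma_n\equiv\sqrt n\inf_{|\theta|\le\delta}\Big\{\mathbf P_n[h_\theta-\dot h\,\theta^\top N]-|\theta|\hat w-\tfrac12(1+\eta)\bar B\,\hat\rho(\theta)^2\Big\}.$$

The empirical linear term is subtracted because its supremum, of order $\delta\sqrt{d/n}$, is mostly noise. It is replaced by a confidence bound for its expectation.

We speak of the *constant case* when $f$, $g$ and $B$ do not depend on the index. There $h_\theta=h_0$ and $\dot h=0$, and we set $\hat w=0$.

THEOREM 3. *Suppose that Assumption 1 holds, and that either $\delta\to0$ or we are in the constant case. Let $\hat\sigma^2=\max\{\mathbf P_nh_0^2,\|h\|^2\}$. Then*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal N_n}P\{\Gamma_n>z_\alpha\hat\sigma\}\le\alpha.$$

The proofs of Theorems 1 and 2 show that suitable choices of $h$ and $\eta$ come arbitrarily close to the envelope whenever its limit exceeds $\alpha$.

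**4. Examples.** Let $f(y|t)\propto e^{c_1(t)y}$ and $g(z|t)\propto e^{c_2(t)z}$, where $c_1$ and $c_2$ are smooth and nondecreasing, with compactly supported derivatives. Take $L$ large enough for Assumption 1(iii).

4.1. *Both variables respond.* If $c_1'c_2'\not\equiv0$, then

$$b=c_1'(S)c_2'(S)\,(Y-\mathbf E[Y|S])\,(Z-\mathbf E[Z|S]).$$

By Theorem 1, alternatives with nonnegative conditional covariance lose no power when $\delta\to0$. The negative dependence $-b$ is undetectable when $\delta\gg n^{-1/4}$.

4.2. *One variable responds.* If $c_2\equiv0$ and $c_1$ is not constant, then $f$ is complete, and Theorem 2(i) and (ii) apply. A linear model gives the intuition. Let $Y=S+\varepsilon_1$ and $Z=c\,\omega^\top N+\varepsilon_2$, where $|\omega|=1$. Given the index $S_{\delta\omega}$, their covariance is about $\operatorname{Cov}(\varepsilon_1,\varepsilon_2)-c\delta$. A covariance of order $n^{-1/2}$ is thus cancelled by a coefficient $c\asymp n^{-1/2}/\delta$. For unknown $\omega$, this coefficient is invisible when $c\ll d^{1/4}n^{-1/2}$, that is, when $\delta\gg d^{-1/4}$.

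4.3. *Neither variable responds.* Let $c_1\equiv c_2\equiv0$, $\delta=1$ and $s=2$, so that $\tau=\lim d\log n/(8\sqrt n)$. Suppose that $a$ does not depend on $u$ and has $j$ nonzero singular values, all equal. Then the distance in (3) is $(\|a\|-\tau/\sqrt j)_+$. At a given norm, dependence spread over many canonical correlations is harder for an index to explain away.

## APPENDIX: PROOFS

The letter $C$ denotes constants that do not depend on $n$, $d$, $\theta$ or the law in $\mathcal N_n$. "Smooth" means infinitely differentiable, and $W$ is an independent standard normal variable. Put

$$T_rw(t)\equiv\mathbf E\,w(\sqrt{1-r^2}\,t+rW),\qquad\mathcal Lw\equiv w''-tw'.$$

With $T_r$ acting on the index argument, $f_\theta=T_{|\theta|}f$ and $g_\theta=T_{|\theta|}g$. The $P_0$-density of $(Y,Z)$ given $S_\theta$ is $T_{|\theta|}(fg)$.

### A.1. Preliminary results.

LEMMA A1. *Let $w$ be smooth, with $w'$ supported in $[-A,A]$.*

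(i) *For $r\le1/2$, $T_rw(t)$ has bounded derivatives of every order in $(t,r^2)$. Uniformly in $t$,*
$$T_rw=w+\tfrac12r^2\mathcal Lw+O(r^4),\qquad T_r^2w=w+r^2\mathcal Lw+O(r^4).$$

(ii) *As $r\to0$, $(T_rw)\circ\Phi^{-1}$ and its first $s$ derivatives converge uniformly to those of $w\circ\Phi^{-1}$.*

(iii) *If $w$ itself is supported in $[-A,A]$, then for all $j\ge1$, $x>0$ and $0<\varsigma\le1$,*
$$|\mathbf E\,w(t+\varsigma W)\cos(x(t+\varsigma W))|\le C_j(x\varsigma)^{-j}.$$

*All statements are uniform over families with common $A$ and common bounds on $w$ and its derivatives.*

PROOF. We have $T_r=e^{\varrho\mathcal L}$, the Ornstein–Uhlenbeck semigroup at time $\varrho=-\frac12\log(1-r^2)$. Also $(T_rw)'=\sqrt{1-r^2}\,T_rw'$. Each $\mathcal L^jw$, $j\ge1$, is smooth with compact support, which gives (i).

For (ii), convergence on $|t|\le4A$ follows from (i). For $|t|>4A$, the $t$-derivatives of $T_rw$ are at most $C\exp(-t^2/(8r^2))$, whereas the derivatives of $\Phi^{-1}$ at $\Phi(t)$ are at most $C\exp(Ct^2)$.

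For (iii), integrate by parts $j$ times. The $j$th derivative of $w$ times the $N(t,\varsigma^2)$ density has $L_1$-norm at most $C_j\varsigma^{-j}$. $\square$

Since $\mathcal L(fg)-f\mathcal Lg-g\mathcal Lf=2\,\partial_tf\,\partial_tg$, part (i) gives, uniformly,

$$(5)\qquad T_{|\theta|}(fg)-f_\theta g_\theta=|\theta|^2\,\partial_tf\,\partial_tg+O(|\theta|^4).$$

It also shows that $H$ has bounded first and second derivatives in its first two arguments for $|\theta|\le1/2$.

LEMMA A2. *Let $\bar P_n$ have density $1+n^{-1/2}k_n(S,Y,Z)$ with respect to $P_0$, where $k_n$ is uniformly bounded and $\|k_n-k\|\to0$. Suppose that $\bar P_n^n$ is within total variation distance $\varepsilon+o(1)$ of a mixture of laws $P^n$ with $P\in\mathcal N_n$, where $0\le\varepsilon<1/2$. Then*
$$\limsup\pi_n(a)\le\Phi(\|a-k\|-z_{\alpha+\varepsilon}).$$

PROOF. A level $\alpha$ test rejects under $\bar P_n$ with probability at most $\alpha+\varepsilon+o(1)$. By a Taylor expansion, the log likelihood ratio of $P_{n,a}^n$ to $\bar P_n^n$ converges under $\bar P_n$ to $N(-\frac12\|a-k\|^2,\|a-k\|^2)$. Apply the Neyman–Pearson lemma and Le Cam's third lemma. $\square$

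The next lemma supplies such mixtures. All of its objects may depend on $n$.

LEMMA A3. *Under $\bar P$, let $V$ be independent of $N\sim N(0,I_p)$, where $p\to\infty$. Let $\ell\ge0$ be bounded, with $\mathbf E\,\ell(W,v)=1$ for all $v$. For a unit vector $\omega$, let $P_\omega$ have density $\ell(\omega^\top N,V)$ with respect to $\bar P$. Let $\sigma\to0$ and, with $T_\sigma$ acting on the first argument, put*
$$\chi\equiv\mathbf E_{\bar P}\{T_\sigma\ell(W,V)-1\}^2.$$
*Suppose that $\limsup n\chi/\sqrt p\le x<\infty$. Suppose also that either $\sigma=0$ or, for some $c<1$,*

$$(6)\qquad P_\omega^n\Big\{\sum_{i=1}^n\log\ell(\omega^\top N_i,V_i)\le c\,p\log(1/\sigma)\Big\}\to1.$$

*Then the uniform mixture of the $P_\omega^n$ is within total variation distance $(e^{x^2}-1)^{1/2}+o(1)$ of $\bar P^n$.*

PROOF. Let $D_\omega$ be the likelihood ratio of the sample. If $\sigma>0$, set it to zero outside the event in (6). Let $D$ be the average of $D_\omega$ over $\omega$. Then $D$ is at most the density of the mixture and $\mathbf ED\to1$. It therefore suffices to show that $\limsup\mathbf ED^2\le e^{x^2}$.

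Take independent uniform $\omega,\omega'$ and put $\rho=\omega^\top\omega'$. The Hermite expansion of $\ell$ gives
$$\mathbf E\,\ell(\omega^\top N,V)\,\ell(\omega'^\top N,V)=1+\Lambda(\rho),\qquad\Lambda(\rho)=\sum_{j\ge1}\lambda_j\rho^j,\quad\lambda_j\ge0.$$
Moreover $\chi=\Lambda(\rho_0)$, where $\rho_0=1-\sigma^2$.

The variable $1-\rho^2$ is Beta$((p-1)/2,1/2)$, which is stochastically larger than Beta$((p-1)/2,1)$. Hence $P\{|\rho|>\rho_0\}\le(2\sigma^2)^{(p-1)/2}$. For $\sigma>0$ we always have $\mathbf ED_\omega D_{\omega'}\le\sigma^{-cp}$. So the pairs with $|\rho|>\rho_0$ contribute $o(1)$.

For $|\rho|\le\rho_0$ we have $\Lambda(\rho)\le\lambda_1\rho+\chi\rho^2/\rho_0^2$, and $\lambda_1\le\chi/\rho_0$. The variable $\sqrt p\,\rho$ is symmetric, and its even moments are at most those of $W$. By the Cauchy–Schwarz inequality, these pairs contribute at most
$$\big(\mathbf Ee^{2n\lambda_1\rho}\big)^{1/2}\big(\mathbf Ee^{2n\chi\rho^2/\rho_0^2}\big)^{1/2}\le e^{n^2\lambda_1^2/p}\Big(1-\frac{4n\chi}{p\rho_0^2}\Big)^{-1/4}\le e^{x^2}+o(1).\qquad\square$$

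The last two lemmas control the infimum in (4) under $P_0$.

LEMMA A4. *Under the conditions of Theorem 3, for any sequence $r\le\delta$, under $P_0$,*
$$n\sup_{|\theta|\le r}\hat\rho(\theta)^2\le2\nu\,d\log_+(rn^{1/(4s)})+o_P(\sqrt n),$$
*where $\nu=1$ if $g$ does not depend on $t$, and $\nu=2$ otherwise.*

PROOF. For $v\in\mathcal V$ with $\|v\|_2\le1$, equivalence of norms on polynomials gives
$$\|v\|_\infty\le C\sqrt K,\qquad\|v'\|_2\le CK,\qquad\|v'\|_\infty\le CK^{3/2}.$$
Put $\psi_{\theta,v}=v(U_\theta)^\top\xi_\theta$. Given $U_\theta$, both $\tilde Y_\theta$ and $\tilde Z_\theta$ are uniform, and they are independent if $g$ does not depend on $t$. So $\psi_{\theta,v}$ is centered, is bounded by $C\sqrt K$, and has variance at most $\nu$.

Measure the distance $e$ between $\theta$ and $\theta'$ by the distance between the unit vectors defining $S_\theta$ and $S_{\theta'}$. Hermite expansion gives $\mathbf E\{w(S_\theta)-w(S_{\theta'})\}^2\le e^2\,\mathbf Ew'(W)^2$ for Lipschitz $w$. Together with Lemma A1(i), this yields
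$$\|\psi_{\theta,v}-\psi_{\theta',v}\|\le CKe,\qquad|\psi_{\theta,v}-\psi_{\theta',v}|\le CK^{3/2}e(1+|X|).$$

At the cost of a factor $(1-1/n)^{-1}$, restrict $v$ to a $1/n$-net of the unit ball. This net has log-cardinality $O(K\log n)=o(\sqrt n)$. By the pointwise bound, we may restrict $\theta$ to an $n^{-3}$-net, of log-cardinality $O(\sqrt n)$. Link each point of this net to the nearest point of a $1/(K\log n)$-net. The latter can be chosen with log-cardinality at most
$$d\log(1+3rK\log n)\le d\log_+(rn^{1/(4s)})+o(\sqrt n).$$

Consider $e^x$ centered functions, bounded by $C\sqrt K$ and with variances at most $\varsigma^2$. By Bernstein's inequality, with probability at least $1-1/n$ all of them satisfy
$$\sqrt n\,\mathbf P_n\psi\le\varsigma\sqrt{2(x+\log n)}+C(x+\log n)\sqrt{K/n}.$$
For $x=O(\sqrt n)$, the last term is $O(\sqrt K)=o(n^{1/4})$. The links have $\varsigma\le C/\log n$ and so contribute $o(n^{1/4})$. The coarse net has $\varsigma^2=\nu$ and gives the stated bound. $\square$

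LEMMA A5. *Let $R_\theta=h_\theta-h_0-\dot h\,\theta^\top N$. For $r\le1/2$, under $P_0$,*
$$\mathbf E\sup_{|\theta|\le r}|(\mathbf P_n-P_0)R_\theta|\le Cr^2\sqrt{d/n}.$$
*Moreover $P_0R_\theta=|\theta|^2\langle h,b\rangle+O(|\theta|^4)$, and $P_0R_\theta=0$ if $g$ does not depend on $t$.*

PROOF. The derivative of $R_\theta$ in a unit direction $\omega$ is bounded by
$$C\{|\theta^\top N|+|\theta|^2(1+|S|)\}\,|\omega^\top N|+C|\theta|(1+|S|).$$
Hence $R_\theta-R_{\theta'}$ has sub-exponential norm at most $Cr|\theta-\theta'|$ on the ball of radius $r$. Chain from $R_0=0$ along nets of mesh $r2^{-j}$, whose log-cardinalities are at most $Cjd$. By Bernstein's inequality, level $j$ contributes at most $Cr^22^{-j}(\sqrt{jd/n}+jd/n)$. Summing gives the first claim.

Next, $P_0h_0=0$, and $P_0[\dot hN]=0$ because $N$ is independent of $(S,Y,Z)$. Given $S_\theta$, the function $h_\theta$ integrates to zero against $f_\theta g_\theta$. Thus $P_0R_\theta$ is the integral of $H$ against $\varphi(t)$ times the left side of (5). That side vanishes if $g$ does not depend on $t$, and in general (5) gives the expansion. $\square$

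### A.2. Proofs of the main results.

PROOF OF THEOREM 3. Take any sequence of laws $P\in\mathcal N_n$, with associated directions $\theta$. We prove two claims.

C1. With $\zeta=P[\dot hN]$, we have $|\zeta|\le\hat w$ with probability tending to one.

C2. $Ph_\theta\le\frac12(1+\eta)\bar B\hat\rho(\theta)^2+o_P(n^{-1/2})$.

PROOF OF C1. The constant case is trivial. Otherwise, since $\dot h$ is bounded, the covariance matrix of $\dot hN$ is at most $CI_p$. So $\hat\zeta_1^\top\hat\zeta_2$ has mean $|\zeta|^2$ and variance at most $C(d/n^2+|\zeta|^2/n)$. It follows that
$$|\zeta|^2\le2|\hat\zeta_1^\top\hat\zeta_2|+O_P(\sqrt d/n),$$
and C1 holds because $l_n\to\infty$. Under $P_0$ we have $\zeta=0$, and the same calculation gives

$$(7)\qquad\hat w=O_P(l_nd^{1/4}n^{-1/2})=o_P(n^{-1/4}).$$

PROOF OF C2. Let $\mu(u)=(\mu_1,\mu_2)(u)=\mathbf E_P[\xi_\theta|U_\theta=u]$. Conditional independence gives
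$$Ph_\theta=\int_0^1\mu_1^\top B\mu_2\,du\le\tfrac12\bar B\|\mu\|_2^2.$$
Integrating by parts, with $t=\Phi^{-1}(u)$,
$$\mu_1(u)=\gamma(1)-\int_0^1\gamma'(F_\theta(y|t))\,f_\theta(y|t)\,P\{Y\le y|U_\theta=u\}\,dy,$$
and similarly for $\mu_2$. By (2) and Lemma A1(ii), $\mu$ has $s$ bounded derivatives. In the constant case the lemma is not needed. So the $L_2$-projection $\mu^\circ$ of $\mu$ on $\mathcal V$ satisfies $\|\mu-\mu^\circ\|_2\le CK^{-s}=o(n^{-1/4})$.

If $\mu^\circ\ne0$, take $v=\mu^\circ/\|\mu^\circ\|_2$. Then $v(U_\theta)^\top\xi_\theta$ has mean $\|\mu^\circ\|_2$ and bounded variance. Hence, in all cases, $\hat\rho(\theta)\ge\|\mu\|_2-o_P(n^{-1/4})$, which gives C2.

Now evaluate the expression in (4) at $\theta$. By C1 and C2,
$$\Gamma_n\le\sqrt n(\mathbf P_n-P)[h_\theta-\dot h\,\theta^\top N]+o_P(1)=\sqrt n(\mathbf P_n-P)h_0+o_P(1).$$
The last step holds because $PR_\theta^2\to0$. Along any subsequence on which $\operatorname{Var}_Ph_0\to\varsigma^2$, the right side converges in law to $N(0,\varsigma^2)$, while $\hat\sigma\ge\max\{\varsigma,\|h\|\}-o_P(1)$. This proves the theorem. $\square$

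We record how lower bounds for $\pi_n$ will be obtained. For a closed convex $\mathcal K\subset\mathcal H$, let $\sigma_{\mathcal K}(h)=\sup_{k\in\mathcal K}\langle h,k\rangle$. Suppose that for each $\eta>0$, under $P_0$,

$$(8)\qquad\Gamma_n\ge\sqrt n\,\mathbf P_nh_0-(1+\eta)\sigma_{\mathcal K}(h)-o_P(1).$$

By contiguity, (8) also holds under $P_{n,a}$. There $\sqrt n\,\mathbf P_nh_0$ converges in law to $N(\langle h,a\rangle,\|h\|^2)$, and $\hat\sigma\to_P\|h\|$. Apply Theorem 3 at level $\alpha-\eta$ and let $\eta\to0$, to get

$$(9)\qquad\liminf\pi_n(a)\ge\Phi\Big(\frac{\langle h,a\rangle-\sigma_{\mathcal K}(h)}{\|h\|}-z_\alpha\Big).$$

If $a\in\mathcal K$, the trivial bound $\pi_n\ge\alpha$ suffices. Otherwise let $h_*$ be $a$ minus its projection on $\mathcal K$. The fraction in (9) equals $\operatorname{dist}(a,\mathcal K)$ at $h_*$. So it is enough to find functions $h$ as in Section 3 that satisfy (8) and for which

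$$(10)\qquad\|h-h_*\|\to0,\qquad\limsup\sigma_{\mathcal K}(h)\le\sigma_{\mathcal K}(h_*).$$

The functions $h$ of Section 3 are dense in $\mathcal H$.

PROOF OF THEOREM 1. Let $\mathcal K$ be the stated set. Apply Lemma A5 at the $O(\log n)$ dyadic radii between $n^{-1/4}$ and $1/2$, and use (7). Uniformly over $|\theta|\le\delta$, under $P_0$,

$$(11)\qquad\mathbf P_nR_\theta-|\theta|\hat w=|\theta|^2\langle h,b\rangle+o_P(|\theta|^2+n^{-1/2}).$$

Fix $A>0$. Since $s\ge1$ and $d=o(\sqrt n)$, Lemma A4 gives $\sqrt n\hat\rho(\theta)^2=o_P(1)$ uniformly over $|\theta|\le\min\{\delta,An^{-1/4}\}$. When $\kappa<\infty$, this and (11) prove (8) for every $h$. Then (10) follows from density and the continuity of $\sigma_{\mathcal K}$.

Let $\kappa=\infty$, and suppose that $\langle h,b\rangle>0$, so that $\sigma_{\mathcal K}(h)=0$. Lemma A4 gives $\sqrt n\sup_{|\theta|\le\delta}\hat\rho(\theta)^2=O_P(1)$. On $|\theta|>An^{-1/4}$, by (11), $\sqrt n$ times the expression in (4) exceeds $\sqrt n\,\mathbf P_nh_0$ by at least $\frac12A^2\langle h,b\rangle-O_P(1)$. The last term does not depend on $A$, so letting $A\to\infty$ proves (8). Finally, $\langle h_*,b\rangle\ge0$ because $\sigma_{\mathcal K}(h_*)<\infty$. Approximating $h_*+\varepsilon b$ and letting $\varepsilon\downarrow0$ gives (10).

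For the converse, take $0<c<\kappa$ or $c=0$, and choose $\theta$ with $|\theta|^2=c/\sqrt n$. Let $(Y,Z)$ have conditional density given $X$ equal to
$$f(y|S)g(z|S)-\{T_{|\theta|}(fg)-f_\theta g_\theta\}(y,z|S_\theta).$$
By (5), this is a density for large $n$. Its conditional expectation given $S_\theta$ is $f_\theta g_\theta$. By Lemma A1(ii) and Assumption 1(iii), the law belongs to $\mathcal N_n$. By (5) again, Lemma A2 applies with $k=-cb$ and $\varepsilon=0$. Taking the infimum over $c$ completes the proof. $\square$

PROOF OF THEOREM 2. *Attainment.* There is nothing to prove in (ii). In (i), duality of the trace and operator norms gives
$$\sigma_{\mathcal B_\tau}(h)=\tau\operatorname*{ess\,sup}_u\|h_u\|_{\rm op}.$$
Under $P_0$, Lemmas A4 and A5 and (7) give
$$\sqrt n\sup_\theta\tfrac12\hat\rho(\theta)^2\le\tau+o_P(1),\qquad\sqrt n\sup_\theta|\mathbf P_nR_\theta|=O_P(\delta^2\sqrt d),\qquad\sqrt n\,\delta\hat w=O_P(l_n\delta d^{1/4}).$$
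The last two terms vanish, so (8) holds. For (10), compress each $(h_*)_u$ to the first $m$ cosines and mollify in $u$. Neither operation increases the essential supremum of the operator norm.

In (iii), $h_*$ does not depend on $u$, and $\sigma_{\mathcal K}(h)=\tau\|h\|_{\rm op}$ for such functions. Compressions of $h_*$ put us in the constant case, where $R_\theta=0$ and $\hat w=0$. Lemma A4 then gives (8) for any $\delta\le1$, and (10) holds as before.

*The converse.* After a monotone transformation of $Z$, we may take $g\equiv1$. We construct null mixtures that imitate scores $k=k_1+k_2+k_3$ of the following kinds.

- $k_1=\sum_jw_j(S)^2\phi_j(\tilde Y)\psi_j(Z)$ is a finite sum over $j=1,2,\dots$. The $w_j$ are smooth with compact support. The $\phi_j$ and $\psi_j$ are smooth, with mean zero and variance one on $[0,1]$. We require $\tau'\equiv\sum_j\mathbf Ew_j(W)^2<\tau$. The sum is empty if $\tau=0$.
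- $k_2=k_2(S,Z)$ is smooth, has compact support in $t$, and satisfies $\int k_2\,dz=0$.
- $k_3=k_3(S,Y,Z)$ is smooth, has compact support in $t$, and satisfies $\int k_3\,dz=0$ and $\int fk_3\varphi\,dt=0$.

In (i), take $k_2=k_3=0$ and $r=\delta$. We may assume $\tau>0$ there, since otherwise Lemma A2 with $\bar P_n=P_0$ suffices. In (ii) and (iii), take $r=\min\{\delta,1/\log d\}$, so that $rd^{1/4}\to\infty$. In all cases $r\to0$, $p\to\infty$, and

$$(12)\qquad p\log_+(rn^{1/(4s)})/\sqrt n\to\tau.$$

Define
$$M(t,y,z)=-\int_{-\infty}^t\frac1{\varphi(x)}\int_{-\infty}^xf(y|x')\,k_3(x',y,z)\,\varphi(x')\,dx'\,dx.$$
Then $\partial_tM$ has compact support, $\mathcal LM=-fk_3$ and $\int M\,dz=0$.

Let $J=c_0n^{1/(4s)}$ for a small constant $c_0>0$, and let $e_j(t)=\sqrt2\,w_j(t)\cos(jJt)$. Put
$$f^\circ(y|t)=T_rf(y|t)+n^{-1/4}f(y|t)\sum_je_j(t)\phi_j(F(y|t)),$$
$$g^\circ(z|t)=1+n^{-1/4}\sum_je_j(t)\psi_j(z)+n^{-1/2}k_2(t,z).$$
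For a unit vector $\omega$, let $t=S_{r\omega}$. Let $P_\omega$ be the law under which $(Y,Z)$ has conditional density given $X$ equal to

$$(13)\qquad q=f(y|S)+\{f^\circ g^\circ-T_rf\}(y,z|t)+\frac{M(S,y,z)-T_rM(t,y,z)}{\sqrt n\,r^2}.$$

This depends on $X$ only through $S$ and $\omega^\top N$. Let $\bar q$ be its average over $\omega^\top N$. Let $\bar P_n$ be the law with conditional density $\bar q$, and put $\ell=q/\bar q$ and $V=(S,Y,Z)$. We prove three claims.

C3. $P_\omega\in\mathcal N_n$ for large $n$.

C4. $\bar q=f\{1+n^{-1/2}(k+o(1))\}$ uniformly.

C5. Lemma A3 applies with $x=0$.

PROOF OF C3. The last term of (13) is either zero or $O(\sqrt{d/n})=o(n^{-1/4})$. So $q=f(y|S)+O(n^{-1/4})$ is positive, and it integrates to one. Its conditional expectation given $t$ is $f^\circ g^\circ$, a product of two densities.

The perturbations in $f^\circ$ and $g^\circ$ are supported on a fixed compact set of values of $t$. Their first $s$ derivatives in $u=\Phi(t)$ are therefore at most $Cn^{-1/4}J^s+o(1)=Cc_0^s+o(1)$. For small $c_0$, (2) follows from Lemma A1(ii) and Assumption 1(iii).

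PROOF OF C4. Expanding the products of cosines, write $q=q_1+q_2$, where, with $(y,z)$ suppressed,
$$q_1=f(S)+n^{-1/2}\Big[(fk_1+k_2T_rf)(t)+r^{-2}\{M(S)-T_rM(t)\}\Big].$$
The remainder $q_2$ is a finite sum of terms $A_n(t,y,z)\cos(jJt)$ with $j\ge1$. The $A_n$ have a common compact support in $t$, and each of their derivatives is bounded uniformly in $n$.

If $\tau=0$, then $q_2=0$. If $\tau>0$, then (12) and Assumption 1(i) give $rJ\ge n^\varepsilon$ for some $\varepsilon>0$. By Lemma A1(iii), the average of $q_2$ over $\omega^\top N$ is then $O(n^{-2})$. The average of the bracket in $q_1$ is
$$T_r(fk_1+k_2T_rf)+r^{-2}(M-T_r^2M).$$
By Lemma A1(i), this converges uniformly to $f(k_1+k_2+k_3)$.

PROOF OF C5. If $\tau=0$, take $\sigma=0$. Otherwise choose $\beta\in(\tau'/\tau,1)$ and take $\sigma=(rJ)^{-\beta}$. Applying $T_\sigma$ to $\omega^\top N$ smooths $t$ with standard deviation $r\sigma$, and $Jr\sigma\ge n^{\varepsilon(1-\beta)}$. Hence $T_\sigma q_2=O(n^{-2})$ by Lemma A1(iii).

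As a function of $\omega^\top N$, $q_1$ has Lipschitz constant at most $n^{-1/2}(Cr+r^{-1}\|\partial_tM\|_\infty)$. Since $\bar q$ is bounded below and $T_\sigma$ contracts variances,

$$(14)\qquad n\chi\le Cr^{-2}\|\partial_tM\|_\infty^2+o(1).$$

The right side is $o(\sqrt p)$, because either $M=0$ or $rd^{1/4}\to\infty$.

It remains to check (6) when $\tau>0$. We have $|\ell-1|\le Cn^{-1/4}$. Since $t-S\to0$ in probability,
$$n^{1/4}(\ell-1)-\sum_je_j(t)\{\phi_j(\tilde Y)+\psi_j(Z)\}\to0\qquad\text{in }L_2(P_0).$$
Under $P_0$, the variables $t$, $\tilde Y$ and $Z$ are independent. The frequencies $jJ$ are distinct and diverge, so the second moment of the sum tends to $2\tau'$. By C4, the same limit holds under $\bar P_n$. Expanding $\ell\log\ell$, we get
$$\mathbf E_{P_\omega}\log\ell=n^{-1/2}(\tau'+o(1)),\qquad\operatorname{Var}_{P_\omega}\log\ell=O(n^{-1/2}).$$
The sum in (6) is therefore $\sqrt n(\tau'+o_P(1))$. By (12), $p\log(1/\sigma)=\sqrt n(\beta\tau+o(1))$. Since $\beta\tau>\tau'$, (6) holds.

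By C3–C5 and Lemmas A2 and A3,

$$(15)\qquad\limsup\pi_n(a)\le\Phi(\|a-k\|-z_\alpha)$$

for every $k$ constructed above. By continuity, (15) extends to the closure of this set of scores. We finish by showing that the closure contains the stated blind sets.

The scores $k_1$ are dense in $\mathcal B_\tau$. To see this, shrink an element of $\mathcal B_\tau$ slightly, average it over a fine partition of the $u$-axis, and compress it to finitely many cosines. These steps do not increase $\int\|k_u\|_*\,du$. On each interval of the partition, take a singular value decomposition, and approximate the indicator of the interval from below by squares of smooth functions. This proves (i).

Let $\mathcal G=\{k:\int k\,dz=0\}$, a closed subspace of the square integrable functions of $(S,Y,Z)$ that contains $\mathcal H$. Let
$$\mathcal D=\{k\in\mathcal G:\mathbf E_{P_0}[k|Y,Z]=0\}.$$
Membership in $\mathcal D$ says that $fk$ has mean zero in $z$ and Gaussian mean zero in $t$. Approximating $fk$ by sums of products of one-variable functions shows that the scores $k_3$ are dense in $\mathcal D$.

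In (iii), an element $k$ of the stated set is the sum of $\int k_u\,du\in\mathcal B_\tau$ and an element of $\mathcal D$. This proves (iii).

In (ii), suppose that $k\in\mathcal G$ is orthogonal to every $k_2$ and every $k_3$. Since $k-\mathbf E_{P_0}[k|Y,Z]\in\mathcal D$, orthogonality to $\mathcal D$ gives $k=k(Y,Z)$. Orthogonality to the $k_2$ then gives $\mathbf E_{P_0}[k(Y,z)|S]=0$ for almost every $z$. Completeness forces $k=0$. So the sums $k_2+k_3$ are dense in $\mathcal G$, and we may take $k=a$ in (15). $\square$

PROOF OF COROLLARY 1. Sufficiency follows from Theorems 1 and 2(i). Applied along subsequences, the same theorems show that $\delta=o(n^{-1/4})$ is necessary in the first case. They also show that $\tau_n\to0$ is necessary in the second case when $\delta d^{1/4}\to0$.

It remains to consider, in the second case, a subsequence with $\delta d^{1/4}\ge c>0$. Put $r=cd^{-1/4}$. Then $r\le\delta\to0$, so $d\to\infty$.

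The space $\mathcal H$ is closed under multiplication by $U$, and $(S,Y,Z)$ has a positive density. Hence some bounded $a\in\mathcal H$ is not a function of $(Y,Z)$. This $a$ is not orthogonal to $\mathcal D$, so $\langle a,k_3\rangle>0$ for some $k_3$ as above.

Use (13) with the score $\varepsilon k_3$ alone. Claims C3 and C4 hold as before. By (14), Lemma A3 applies with $\sigma=0$ and $x=C\varepsilon^2$. For small $\varepsilon$, Lemma A2 now gives
$$\limsup\pi_n(a)\le\Phi\big(\|a-\varepsilon k_3\|-z_{\alpha+C\varepsilon^2}\big)<\Phi(\|a\|-z_\alpha)$$
along the subsequence, because the norm decreases at first order in $\varepsilon$ while the level increases only at second order. $\square$
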